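# A short note about the secretary problem with $r$ scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secretary problem when the vector of candidate values is one of $r$ known scenarios, that is, when one of $r$ given predictions is exact. Choo and Ling [CL24] proved their hardness result by writing down such a table of scenarios, and it is natural to ask how hard a table with $r$ rows can be. We show that the optimal competitive ratio is
$$\frac1e+\left(\frac{8\pi^2(e-1)^2}{e^3}+o(1)\right)\left(\frac{\ln\ln r}{\ln r}\right)^2,$$
with no restriction on the number of candidates or on their values. As a consequence, knowing an arbitrarily correlated prior of Shannon entropy at most $H$ improves on $1/e$ by $\Theta((\ln H/H)^2)$ in the worst case.

## 1 Introduction

In the secretary problem, $n$ candidates with values $v_1,\dots,v_n\ge0$ arrive in uniformly random order. An algorithm sees the identity and value of each arrival, and must either reject that candidate for good or accept it and stop. We say that it *wins* if it accepts the best candidate. Its *competitive ratio* is the expected accepted value divided by $\max_i v_i$, which is at least its winning probability. The classical cutoff rule guarantees $1/e$ for both measures [Lin61, Dyn63].

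In the learning-augmented version of [FY24], the algorithm also receives a prediction of the whole value vector. Its ratio under an exact prediction is its *consistency*, and its worst-case ratio is its *robustness*. For 1-consistent algorithms, [FY24] placed the optimal robustness between $0.215$ and $0.348$. The lower bound was raised to $0.221$ in [KDB+26], and the upper bound was lowered to $1/3$ in [CL24]. The optimum is now known to be about $0.306$ [CT26, BCGY26].

The proof in [CL24] is unusually concrete. It shows the algorithm a *table* of $r$ value vectors and promises that the instance is one of its rows. The resulting bound approaches its limit at rate $O(1/r)$. Such a table can also be read as advice, namely as a list of $r$ predictions of which one is exact; see [AGKP22, DIL+22] for multiple predictions in other online problems. This suggests treating the number of rows as the resource. Let $c(r)$ be the infimum, over all tables with at most $r$ rows, of the best ratio that an algorithm knowing the table can guarantee on every row.

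**Goal 1.** *How fast does $c(r)$ decrease to $1/e$? Equivalently, how many scenarios does an adversary need to hold every algorithm to $1/e+\varepsilon$?*

Distributions on which seeing the values gives little or no advantage are known from the game of googol [Fer89, Gne94] and from prophet inequalities [CDF+21]. For googol, [GST23] showed that integer values up to $O((n/\varepsilon)^n)$ limit the advantage to $\varepsilon$. Taking $n\approx1/\varepsilon$ and counting all vectors over this range gives a hard table with $\exp(O(\varepsilon^{-2}\ln(1/\varepsilon)))$ rows. We know of no earlier lower bound on the number of rows. The entropy bounds of [KKN15] concern the arrival order, rather than the instance.

In this note, we answer Goal 1, including the leading constant. Write
$$\delta=\frac{\ln\ln r}{\ln r},\qquad C=\frac{8\pi^2(e-1)^2}{e^3}\approx11.6 .$$
Theorems 1 and 3 together give
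$$c(r)=\frac1e+(C+o(1))\,\delta^2 .$$
Hence $\exp\big((\sqrt C/2+o(1))\,\varepsilon^{-1/2}\ln(1/\varepsilon)\big)$ scenarios are necessary and sufficient. In particular, no table of size polynomial in $1/\varepsilon$ will do.

Informally, the adversary needs a ladder of $L\asymp\varepsilon^{-1/2}$ values. It must also hide each rung among about $L^2$ candidates, since otherwise an algorithm can profit from checking whether the likely next rung has already arrived. Hiding a rung costs $2\ln L$ nats. This price is due only for the $1/e$ fraction of rungs seen before the classical cutoff, so $\ln r\approx(2/e)L\ln L$.

Several ingredients are borrowed. Gaining from a monotone statistic is the idea behind Cover's two-number game [Cov87, Gne16]. Our statistic is the potential of the halving algorithm [Lit88]. The squared-sine prior and the matching tangent function appear in the estimation of a bounded normal mean [Bic81]. Our collision count is in the spirit of the leftover hash lemma [ILL89].

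As in [Bru84], we let candidates arrive at independent uniform times in $[0,1]$. An algorithm can generate these times itself, so the model is unchanged. Ties in value are broken in favor of the smaller index, and a *record* is a candidate that beats all earlier arrivals. Put $x_+=\max\{x,0\}$, $\tau=1/e$ and $w_k=(1-\tau)^k/k$. We will use
$$\sum_{k\ge1}w_k=1,\qquad\sum_{k\ge1}kw_k=e-1,\qquad \varphi(\theta):=\theta\ln\frac1\theta=1-\theta-\sum_{k\ge1}\int_\theta^1\frac{(1-t)^k}{k}\,dt .\tag{1}$$

**Theorem 1.** *There is a table with at most $r$ rows, and a distribution over its rows, on which every algorithm has expected competitive ratio at most $1/e+(C+o(1))\delta^2$.*

*Proof.* For a large integer $L$, set
$$\gamma=\frac1{\ln L},\quad J=\lceil10\ln L\rceil,\quad a=\lceil L^2\ln^5L\rceil,\quad b=\lceil\ln^4L\rceil,$$
$$D=\lceil(\tau+2\gamma)L\rceil,\quad M=2^La^{D+2},\quad s=L^3 .$$
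The candidates are the triples in $[L]\times[a]\times[b]$, and we call the first coordinate the *level*. A function $h:[M]\times[L]\to[a]$ specifies a table as follows. A *seed* $z\in[M]$ and a vector $y\in[b]^L$ mark one candidate $c_j=(j,h(z,j),y_j)$ on each level $j$. For $N\in[L]$, the row $(z,y,N)$ gives value $s^j$ to $c_j$ for each $j\le N$, and value $1$ to all other candidates.

We draw $z$, $y$ and $N$ independently, with $z$ and $y$ uniform and
$$\Pr(N=\ell)=\lambda_\ell:=\frac2L\sin^2\frac{\pi\ell}{L}.$$

| $N$ | $c_1$ | $c_2$ | $c_3$ | $\cdots$ | $c_L$ | Unmarked | Probability given $z,y$ |
|---|---|---|---|---|---|---|---|
| $1$ | $s$ | $1$ | $1$ | $\cdots$ | $1$ | $1$ | $\lambda_1$ |
| $2$ | $s$ | $s^2$ | $1$ | $\cdots$ | $1$ | $1$ | $\lambda_2$ |
| $3$ | $s$ | $s^2$ | $s^3$ | $\cdots$ | $1$ | $1$ | $\lambda_3$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ | | $\vdots$ | $\vdots$ | $\vdots$ |
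| $L$ | $s$ | $s^2$ | $s^3$ | $\cdots$ | $s^L$ | $1$ | $\lambda_L$ |

*Table 1: The rows belonging to one pair $(z,y)$.*

The table has at most $r_L=LMb^L$ rows, and $\ln r_L=(2\tau+o(1))L\ln L$. Take the largest $L$ with $r_L\le r$. Then $1/L=(2/e+o(1))\delta$. Any candidate other than the best yields ratio at most $1/s=L^{-3}$, so it suffices to find an $h$ for which every algorithm satisfies
$$\Pr(\text{win})\le\frac1e+\frac{2\pi^2(e-1)^2+o(1)}{eL^2}.\tag{2}$$
We choose $h$ uniformly at random and let ALG be any deterministic algorithm that knows $h$. We prove (2) on average over $h$. This is enough, since ALG may be tailored to each $h$ and randomized algorithms are mixtures of deterministic ones.

Call $\ell$ *interior* if $L^{1/4}\le\ell\le L-L^{1/4}$. Uniformly for $0\le k\le J$, we have
$$\sum_{\ell\text{ interior}}\lambda_{\ell+k}=1-O(L^{-9/4}),\qquad \frac{\lambda_{\ell+k}}{\lambda_\ell}=1+O(kL^{-1/4})\ \text{ for interior }\ell.\tag{3}$$

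**Step 1: Splitting by levels.** Let $T_j$ be the arrival time of $c_j$. Let $I_\ell$ indicate that ALG, run on row $(z,y,\ell)$, stops at or before time $T_\ell$. For $\ell<N$, let $E_{\ell,N}$ be the event that $T_\ell<T_N$ and that $T_j>T_N$ for all $\ell<j<N$. We claim that
$$\mathbf 1[\text{ALG wins on row }(z,y,N)]\le I_N-\sum_{\ell<N}I_\ell\,\mathbf 1[E_{\ell,N}].$$
At most one of the events $E_{\ell,N}$ occurs. If it does, rows $(z,y,\ell)$ and $(z,y,N)$ look the same through time $T_\ell$. If also $I_\ell=1$, then ALG stops too early and both sides are zero. In every other case the right side is $I_N$, and winning implies $I_N=1$.

Average over $N$, discard some negative terms, and use (3). This gives
$$\Pr(\text{win})\le\sum_{\ell\text{ interior}}\int_0^1A_\ell(t)\,dt+O(L^{-9/4}),\tag{4}$$
where
$$A_\ell(t)=\mathbb E\Big[I_\ell\Big(\lambda_\ell-\sum_{k=1}^J\lambda_{\ell+k}\mathbf 1[E_{\ell,\ell+k}]\Big)\ \Big|\ T_\ell=t\Big].$$

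**Step 2: The main term.** Without the factor $I_\ell$, the last expectation would be
$$m_\ell(t)=\lambda_\ell-\sum_{k=1}^J\lambda_{\ell+k}\frac{(1-t)^k}{k}.$$
Let $\ell$ be interior, and note that $(1-\tau)^J\le L^{-4}$. By (3), we have $m_\ell'\ge\lambda_\ell/2$ on $[0,1]$, and $m'_\ell(t)=(e+o(1))\lambda_\ell$ for $|t-\tau|\le\gamma$. By (1) and (3), $m_\ell(\tau)=O(L^{-1/4})\lambda_\ell$. Hence $m_\ell$ has a unique zero $t_\ell=\tau+O(L^{-1/4})$ in $[0,1]$, and
$$\int_0^1m_\ell(t)_+\,dt=\int_\tau^1m_\ell(t)\,dt+(1+o(1))\frac{m_\ell(\tau)^2}{2e\lambda_\ell}.$$

By (1) and (3) again, the first terms on the right sum over interior $\ell$ to $\varphi(\tau)+O(L^{-9/4})$, and $\varphi(\tau)=1/e$. For the second terms, Taylor's theorem and (1) give
$$m_\ell(\tau)=-(e-1)\frac{4\pi}{L^2}\sin\frac{\pi\ell}{L}\cos\frac{\pi\ell}{L}+O(L^{-3}).$$
Since $\sqrt{\lambda_\ell}=\Omega(L^{-5/4})$, it follows that
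$$\frac{m_\ell(\tau)^2}{\lambda_\ell}=\frac{8\pi^2(e-1)^2}{L^3}\Big(\cos^2\frac{\pi\ell}L+o(1)\Big).$$
Therefore $\sum_{\ell\text{ interior}}\int_0^1m_\ell(t)_+\,dt$ equals the right side of (2). By (4), it remains to show that, uniformly over interior $\ell$,
$$\int_0^1A_\ell(t)\,dt\le\int_0^1m_\ell(t)_+\,dt+o(L^{-2})\,\lambda_\ell.\tag{5}$$

**Step 3: The identities reveal almost nothing.** Fix $\ell$ and $t$. To condition on $T_\ell=t$, draw independent uniform *provisional* times for all candidates and then move $c_\ell$ to time $t$. For $j>\ell$, let $f(j,\alpha)$ be the fraction of the $b$ candidates $(j,\alpha,\cdot)$ that arrive after $t$.

Given $h,z,y$ and the arrivals through time $t$, the variable $I_\ell$ is determined, and $E_{\ell,\ell+k}$ has probability $\frac1k\mathbf 1[T_{\ell+1},\dots,T_{\ell+k}>t]$. Moreover, $I_\ell$ does not depend on $y_{\ell+1},\dots,y_L$. Averaging over these coordinates gives
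$$A_\ell(t)=\mathbb E[I_\ell\,Q(z)],\qquad Q(z)=\lambda_\ell-\sum_{k=1}^J\frac{\lambda_{\ell+k}}k\prod_{i=1}^kf\big(\ell+i,\,h(z,\ell+i)\big).$$
For any fixed $h$ and $z$, the variable $Q(z)$ has mean $m_\ell(t)$ and lies in $[(1-2J)\lambda_\ell,\lambda_\ell]$. We treat late and early times separately.

1. *Suppose $t>\tau+\gamma$.*

   By Hoeffding's inequality, the $J$ fractions in $Q(z)$ are all at most $1-\tau-\gamma/2$, except with probability at most $Je^{-b\gamma^2/2}$. When they are, $Q(z)\ge m_\ell(\tau+\gamma/2)>0$. Thus
   $$A_\ell(t)\le\mathbb E\,Q(z)_+\le m_\ell(t)+2J^2e^{-b\gamma^2/2}\lambda_\ell=m_\ell(t)+o(L^{-2})\lambda_\ell .$$

2. *Suppose $t\le\tau+\gamma$.*

   Let $U=\{j<\ell:T_j\le t\}$. Define the *trace* of $z$ to be $U$ together with the values $h(z,j)$ for $j\in U\cup\{\ell\}$. Given $h$, $y$ and the provisional times, $I_\ell$ depends on $z$ only through its trace. Let $\mathcal Z$ be the set of seeds with the same trace as $z$, and let $\bar Q$ be the average of $Q$ over $\mathcal Z$. Since $z$ is uniform,
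   $$A_\ell(t)=\mathbb E[I_\ell\bar Q]\le\mathbb E\,\bar Q_+ .$$

   At most $2^La^{D+1}$ traces have $|U|\le D$, and each contributes at most $1/M$ to the mean of $1/|\mathcal Z|$. Hoeffding's inequality gives $\Pr(|U|>D)\le e^{-2\gamma^2L}\le1/a$. Hence $\mathbb E[1/|\mathcal Z|]\le2/a$.

   The set $\mathcal Z$ is determined by $z$ and by the randomness on levels at most $\ell$. The function $Q(\cdot)$ is determined by the randomness on levels above $\ell$. So they are independent, and $\zeta=\bar Q-m_\ell(t)$ has mean zero.

   Two distinct seeds $z',z''$ share a value of $h$ on one of the levels $\ell+1,\dots,\ell+J$ with probability at most $J/a$. Given any $h$ for which they do not, $Q(z')$ and $Q(z'')$ are independent with mean $m_\ell(t)$. Expanding the square, we obtain
   $$\mathbb E\,\zeta^2\le4J^2\lambda_\ell^2\Big(\frac2a+\frac Ja\Big)\le\sigma^2\lambda_\ell^2,\qquad\text{where }\sigma^2=\frac{8J^3}a .$$

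   Write $m=m_\ell(t)$. Since $\zeta$ has mean zero, $\mathbb E(m+\zeta)_+\le m_++\mathbb E(|\zeta|-|m|)_+$. We also have $(|\zeta|-|m|)_+\le\min\{|\zeta|,\zeta^2/(4|m|)\}$ and $|m|\ge\lambda_\ell|t-t_\ell|/2$. Therefore
   $$A_\ell(t)\le m_\ell(t)_++\lambda_\ell\min\Big\{\sigma,\frac{\sigma^2}{|t-t_\ell|}\Big\}.$$
   The minimum integrates to $O(\sigma^2\ln(1/\sigma))=O(1/(L^2\ln L))$.

The two cases give (5), and hence (2). $\square$

The matching algorithm moves the classical cutoff slightly. Fix $\Delta>0$ and a time $t_1$ with $1/4<t_1<\tau-\Delta$. A *cutoff rule of width $\Delta$* assigns a cutoff $\theta(i)\in[\tau-\Delta,\tau+\Delta]$ to each record $i$ that arrives after $t_1$. This cutoff may depend only on the observations up to time $t_1$, the identity and value of $i$, and private coins. A record is *eligible* if it arrives at or after its cutoff, and the rule accepts the first eligible record.

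For the analysis, number the candidates of the instance from best to worst, and let $T_j$ now denote the arrival time of candidate $j$. Let $\theta_j$ be the cutoff that $j$ would receive if $1,\dots,j$ were all postponed until after $t_1$. It is a function of the coins and of $T_{j+1},\dots,T_n$.

**Lemma 2.** *On every instance, a cutoff rule of width $\Delta$ satisfies*
$$\Pr(\text{win})\ge\mathbb E\Big[\varphi(\theta_1)+\sum_{k=1}^{n-1}\int_{\theta_1}^{\theta_{k+1}}\frac{(1-t)^k}k\,dt\Big]-O(\Delta^2),$$
*with an absolute implied constant. The term $O(\Delta^2)$ can be omitted if $\theta(i)$ does not depend on $i$.*

*Proof.* Let $F$ be the event that an eligible record is followed by an ineligible record. This is impossible when $\theta(i)$ does not depend on $i$. In general, $F$ requires two records in $[\tau-\Delta,\tau+\Delta]$. Let $K$ count the candidates that beat every arrival up to time $1/4$. Then $\Pr(K\ge k)\le(3/4)^k$, and given $K$, these candidates arrive independently and uniformly in $(1/4,1]$. So $\Pr(F)\le\mathbb E[K^2]\,(8\Delta/3)^2=O(\Delta^2)$.

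Call the last record before candidate $1$, if there is one, the *predecessor*. Outside $F$, the rule wins whenever candidate $1$ is eligible and there is no eligible predecessor. Candidate $1$ is eligible with probability $\mathbb E[1-\theta_1]$.

Now condition on the coins, on $T_{k+2},\dots,T_n$, and on $T_{k+1}=t>t_1$. Candidate $k+1$ is the predecessor exactly when $1,\dots,k$ all arrive after $t$ and candidate $1$ is the first of them. This has probability $(1-t)^k/k$, and the cutoff of $k+1$ is then $\theta_{k+1}$. Hence
$$\Pr(\text{win})\ge\mathbb E\Big[1-\theta_1-\sum_{k=1}^{n-1}\int_{\theta_{k+1}}^1\frac{(1-t)^k}k\,dt\Big]-\Pr(F).$$
The lemma follows by applying (1) at $\theta_1$ and dropping the nonnegative terms with $k\ge n$. $\square$

**Theorem 3.** *For every constant $C'<C$ there is a constant $B$ such that the following holds for all large $r$. For every table with at most $r$ rows, some randomized algorithm wins with probability at least $1/e+C'\delta^2$ on each row, and with probability at least $1/e-B\delta^2$ on each instance outside the table.*

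*Proof.* Fix $C''\in(C',C)$. Call an algorithm *safe* if it wins with probability at least $1/e-B\delta^2$ on every instance. Mixtures of safe algorithms are safe, so their vectors of winning probabilities on the rows form a convex set. By the separating hyperplane theorem, it suffices to prove the following: for each distribution $\mu$ on the rows, some safe algorithm wins with probability at least $1/e+C''\delta^2$ when $v\sim\mu$.

We use constants $\omega\in(0,\pi)$, $t_0\in(1/4,\tau)$, $\eta\in(0,1)$ and an integer $J\ge2$. They depend only on $C''$ and are chosen below. All asymptotic estimates are uniform in the table and in $\mu$. Put $t_1=(t_0+\tau)/2$. By simulating extra candidates of value zero, we may assume that $n>J$.

Let $R$ be the set of candidates that arrive by time $t_0$, and let $R_j=R\setminus\{1,\dots,j\}$. For a set $S$ of candidates, let $\mu_v(S)$ be the $\mu$-mass of the rows that agree with $v$ on $S$. An algorithm can compute this mass once it has seen $S$. For $v$ in the support of $\mu$, the ratio
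$$\rho_j=\frac{\mu_v(R_j\cup\{j\})}{\mu_v(R_j)}$$
measures how predictable candidate $j$ is from the sampled candidates below it. Set $p=\delta^2\ln\ln r$. We use one of two rules, according to whether some top candidate is predictable. The probabilities in the case distinction are over $v\sim\mu$ and $R$.

**Case 1: $\Pr(\rho_j\ge p)\le\eta$ for all $j\in\{2,\dots,J\}$.**

Here we stop earlier when the sample is more surprising. Define
$$x(S)=\min\Big\{1,\frac{\ln(1/\mu_v(S))}{\ln(r/\eta)}\Big\},\qquad\kappa=\frac{\ln(1/p)}{\ln(r/\eta)}=(2+o(1))\delta,$$
with $x(S)=1$ if $\mu_v(S)=0$. Let
$$G(x)=\frac{2(1-\tau)\omega}{e}\tan\big(\omega(x-\tfrac12)\big).$$
On $[0,1]$, the function $G$ is smooth, its derivative is positive, and
$$(1-\tau)G'-\frac e2G^2=\frac{2(1-\tau)^2\omega^2}e.\tag{6}$$

Give all records the cutoff $\tau-\kappa G(x(R))$. Then $\theta_j=\tau-\kappa G(x_j)$, where $x_j=x(R_j)$. On every instance, $x_1\ge x_2\ge\cdots$, so all the integrals in Lemma 2 are nonnegative. Thus $\Pr(\text{win})\ge\mathbb EZ$, where
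$$Z=\varphi(\theta_1)+\sum_{k=1}^{J-1}\int_{\theta_1}^{\theta_{k+1}}\frac{(1-t)^k}k\,dt\ \ge\ \varphi(\theta_1)=\frac1e-\frac e2\kappa^2G(x_1)^2+O(\kappa^3).\tag{7}$$
In particular, the rule is safe for a suitable $B$.

Let $\mathcal G$ be the event that row $v$ has mass at least $\eta/r$ and that $\rho_2,\dots,\rho_J<p$. Since there are at most $r$ rows, $\Pr(\mathcal G)\ge1-J\eta$. On $\mathcal G$, the truncation in $x(\cdot)$ has no effect, and $x_{j-1}-x_j\ge\kappa$ for each $j\in R\cap\{2,\dots,J\}$. Writing $N_k=|R\cap\{2,\dots,k+1\}|$, we get $x_1-x_{k+1}\ge\kappa N_k$ for $k<J$.

We claim that, on $\mathcal G$,
$$Z\ge\frac1e+\kappa^2\big(Y-o(1)\big),\qquad\text{where }Y=G'(x_J)\sum_{k=1}^{J-1}w_kN_k-\frac e2G(x_J)^2.\tag{8}$$
Since $N_k\le k$, the quantity $|Y|$ is bounded in terms of $\omega$ alone. There are two possibilities.

- If $x_1-x_J\le\sqrt\kappa$, then $G$ and $G'$ vary by $o(1)$ on $[x_J,x_1]$. The $k$-th integral in (7) is then at least $\kappa^2(w_kN_kG'(x_J)-o(1))$, which gives (8).
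- If $x_1-x_J>\sqrt\kappa$, then the integral with $k=J-1$ is $\Omega(\kappa^{3/2})$. This exceeds all terms of order $\kappa^2$, so (8) holds again.

Outside $\mathcal G$, (7) gives $Z\ge1/e+\kappa^2(Y-B_0)$, where $B_0$ depends only on $\omega$. Given $v$, each $N_k$ with $k<J$ has mean $kt_0$ and is independent of $x_J$. Put $\beta=t_0\sum_{k<J}kw_k$, which is at most $1-\tau$. Taking expectations and using (6), we get
$$\Pr(\text{win})\ge\frac1e+4\delta^2\Big(\frac{2(1-\tau)^2\omega^2}e-(1-\tau-\beta)\max_{[0,1]}G'-B_0J\eta-o(1)\Big).$$

Now $8(1-\tau)^2\pi^2/e=C$, and by (1), $\beta\to1-\tau$ as $t_0\to\tau$ and $J\to\infty$. Choose $\omega$ close to $\pi$, then $t_0$ close to $\tau$ and $J$ large, and finally $\eta$ small. The bound then exceeds $1/e+C''\delta^2$ for all large $r$.

**Case 2: $\Pr(\rho_j\ge p)>\eta$ for some $j\in\{2,\dots,J\}$.**

Here we list the candidates that are likely to beat the sample, and wait longer if unusually few of them have shown up. Let $\Lambda(S)$ be the set of candidates $i\notin S$ that beat all of $S$ with probability at least $p$, under $\mu$ conditioned to agree with $v$ on $S$. Set $\Lambda(S)=\emptyset$ if $\mu_v(S)=0$. Note that $\rho_j\ge p$ implies $j\in\Lambda(R_j)$.

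We first bound the length of the list. As a set of identities, $R$ is independent of $v$. So $p|\Lambda(R)|$ is at most the conditional expected number of candidates that beat all of $R$, given $R$ and its values. Hence
$$p\,\mathbb E|\Lambda(R)|\le\sum_{k\ge1}(1-t_0)^k\le4 .$$
Given $v$ and $R_j$, we have $R=R_j$ with probability $(1-t_0)^j\ge2^{-J}$. Thus $\mathbb E|\Lambda(R_j)|\le2^{J+2}/p$, and Markov's inequality gives
$$\Pr\Big(j\in\Lambda(R_j)\ \text{ and }\ |\Lambda(R_j)|\le\frac{2^{J+3}}{\eta p}\Big)\ge\frac\eta2.\tag{9}$$

Put $q=(t_1-t_0)/(1-t_0)$. When a record $i$ arrives after $t_1$, the rule computes its cutoff as follows.

1. Set $S=R\cup\{i\}$ with probability $t_0$, and $S=R$ otherwise.
2. Let $d=|\Lambda(S)\setminus\{i\}|$, and let $X$ count the members of $\Lambda(S)\setminus\{i\}$ that arrived in $(t_0,t_1]$.
3. Treating $X$ as a fixed number, set $\xi=\Pr(\mathrm{Bin}(d,q)>X)-\Pr(\mathrm{Bin}(d,q)<X)$ and $\theta(i)=\tau+\delta\xi$.

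This is a cutoff rule of width $\delta$. Fix any instance and write $\theta_k=\tau+\delta\xi_k$. In the computation of $\theta_k$, candidates $1,\dots,k$ are postponed, so the coin in step 1 gives $S$ the distribution of $R_{k-1}$.

Condition on $S$, and suppose that $g$ of the $d$ listed candidates are better than $k$. These $g$ candidates are postponed, and each of the others falls in $(t_0,t_1]$ independently with probability $q$. So $X\sim\mathrm{Bin}(d-g,q)$.

- If $g=0$, then $\xi_k$ has conditional mean zero by symmetry.
- If $g\ge1$, the conditional mean is at least its value for $g=1$, because $\xi$ decreases in $X$. With $V,V'$ independent and distributed as $\mathrm{Bin}(d-1,q)$, that value is
  $$q\,\mathbb E\,\mathrm{sgn}(V'-V+1)\ge q\Pr(V=V')\ge\frac q{6\sqrt d}.$$
  For the last step, Chebyshev's inequality puts mass at least $3/4$ of $V$ on at most $3\sqrt d$ integers, and we apply Cauchy–Schwarz.

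Thus $\mathbb E\xi_1=0$ and $\mathbb E\xi_k\ge0$ for all $k$, on every instance. When $v\sim\mu$, (9) also gives $\mathbb E\xi_{j+1}=\Omega(\sqrt p)$.

For $|t-\tau|\le\delta$, we have $|(1-t)^k/k-w_k|\le\delta(3/4)^{k-1}$ and $\varphi(t)\ge1/e-O(\delta^2)$. So Lemma 2 yields
$$\Pr(\text{win})\ge\frac1e+\delta\sum_{k=1}^{n-1}w_k\,\mathbb E\xi_{k+1}-O(\delta^2).$$
The rule is therefore safe for a suitable $B$. When $v\sim\mu$, its advantage over $1/e$ is at least $\Omega(\delta\sqrt p)-O(\delta^2)=\Omega(\delta^2\sqrt{\ln\ln r})$, which exceeds $C''\delta^2$ for all large $r$. $\square$

The algorithm of Theorem 3 comes from a minimax argument, and we make no claim about its running time.

**Extension to priors of bounded entropy.** Suppose that $v$ is drawn from a known discrete prior with Shannon entropy at most $H$ nats, with arbitrary correlations between candidates. As $H\to\infty$, the optimal winning probability under the worst such prior is $1/e+\Theta((\ln H/H)^2)$.

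The upper bound is Theorem 1 with $r=\lfloor e^H\rfloor$. For the lower bound, take $B$ from Theorem 3 with $C'=C/2$, and let $A=\max\{2,8B/C\}$. Form a table from the vectors of probability at least $e^{-AH}$. It has at most $r=\lfloor e^{AH}\rfloor$ rows. Markov's inequality, applied to $\ln(1/\Pr(v))$, shows that $v$ lies outside the table with probability at most $1/A$. The algorithm of Theorem 3 therefore beats $1/e$ by at least $(C/4-B/A)\delta^2\ge C\delta^2/8=\Omega((\ln H/H)^2)$.
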